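# A Degree Bound for Polynomial Templates of Piecewise Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums-of-Squares (SOS) analyses of switched systems look for a polynomial template that decreases along every guarded update, and raise its degree when the search fails. We bound the degree beyond which little can be gained, for conewise linear systems with invertible updates and guards satisfying an interior cone condition. If a positive definite form of any degree certifies $|x_k|\le K\gamma^k|x_0|$, then an SOS form of degree
$$O\big(d\,\log(4K)\,\varepsilon^{-2}\log^2(3\kappa/(\omega\varepsilon))\big)$$
certifies the same estimate with $K$ and $\gamma$ multiplied by $e^{\varepsilon}$. Here $d$ is the dimension, $\kappa$ bounds the condition numbers of the updates, and $\omega$ measures the thickness of the guards. The bound does not depend on the number of guards, and its dependence on $K$ is optimal. It concerns the template, not the multipliers of the guards.

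For rational polyhedral data in fixed dimension, this gives an algorithm, polynomial in the input size and in $1/\varepsilon$, that either finds such a template or excludes templates of all degrees for the given $K$ and $\gamma$. We also characterize the best rate that forms can certify. It can be arbitrarily worse than the true rate, even for a continuous planar system.

## 1 Introduction

A controller with several operating modes is commonly modeled as a loop that tests its state and applies the corresponding linear update. Its variables can be bounded by exhibiting a function that decreases under each update wherever the guard of that update holds. Quadratic functions often fail at this task. Adjé, Garoche and Magron [AGM15] therefore synthesize a polynomial template by SOS programming, and then tighten the resulting bounds by policy iteration.

Their method depends on the success of the synthesis step. In their experiments the degree ranges from 4 to 12, and several runs return no invariant. The user then cannot tell whether a larger degree would succeed, or whether no polynomial would. We study this question for piecewise linear and piecewise affine systems.

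### Related Works

Under *arbitrary* switching the question is well understood. Parrilo and Jadbabaie [PJ08] prove that SOS forms of degree $2m$ approximate the true growth rate within a factor $\binom{d+m-1}{m}^{1/2m}$. No fixed degree suffices without a margin [MBC06, AJ16]. The guarantee of [PJ08] relies on the convexity available under arbitrary switching, which guards destroy.

Under *state-dependent* switching, piecewise quadratic and SOS certificates give sufficient conditions [JR98, PP03, AGM15], and stability of piecewise affine systems is undecidable [BBKPT01]. We know of no earlier degree bound or exact converse for polynomial templates in this setting.

For polynomial vector fields, a degree bound on bounded regions appears in [PP12], and exponential lower bounds appear in [ZZG26]. Global polynomial Lyapunov functions may fail to exist [AKP11], whereas stable homogeneous vector fields always have rational ones [AE20].

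Our tools come from several complex variables. We use Kiselman's minimum principle and his attenuation of singularities [Kis78, Kis94]. We also use approximation by Bergman kernels, following Siciak [Sic82] and Demailly [Dem92]; Proposition 3.2 is a quantitative form of that known construction. The new step is Proposition 4.2. It shows that attenuation preserves, up to a small error, inequalities that are known only on a *real* guard.

### Contributions

The main result is Theorem 5.1. It replaces a positive definite form of arbitrary degree by an SOS form of explicitly bounded degree. Up to a factor $e^\varepsilon$ in the rate, the new form inherits every decrease inequality of the old one that involves a thick guard and a matrix of bounded condition number.

We deduce a piecewise affine version (Corollary 5.2) and a polynomial-time procedure in fixed dimension (Theorem 5.4). Theorem 5.3 identifies the limit of the polynomial hierarchy. Two families of examples show that this limit can be far from the true rate, and that the factor $\log K$ in the degree is necessary.

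### Organization of the paper

Section 2 defines the systems and their templates. Section 3 introduces plurisubharmonic templates and approximates them by sums of squares. Section 4 constructs a relaxed template that is compatible with guards. Section 5 proves the main results, and Section 6 treats the examples.

## 2 Conewise Linear Systems: Definition and Polynomial Templates

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\mathbb C^d$, and $B(x,r)$ for a closed ball. A *cone* is a set stable under multiplication by nonnegative scalars. It need not be convex. A *form* is a homogeneous polynomial.

A *conewise linear system* is a finite family $(X^i,A_i)_{i\in\mathcal I}$ of nonzero closed cones $X^i\subseteq\mathbb R^d$ and invertible matrices $A_i$. Its trajectories satisfy
$$x_{k+1}=A_ix_k\quad\text{for some } i \text{ with } x_k\in X^i .$$
Guards may overlap, and a trajectory stops when no guard holds.

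**Definition 2.1.** Let $\gamma>0$ and $K\ge1$. A function $V$ is a *$(\gamma,K)$-certificate* if
$$|x|\le V(x)\le K|x|\ \text{ on }\mathbb R^d,\qquad V(A_ix)\le\gamma V(x)\ \text{ on }X^i\text{ for all }i .$$
A form $p$ of degree $2n$ is a *$(\gamma,K)$-template* if $p^{1/2n}$ is a $(\gamma,K)$-certificate. We denote by $\rho_{\rm poly}$ the infimum of the rates $\gamma$ for which a template exists, for some degree and some $K$.

A certificate gives $|x_k|\le K\gamma^k|x_0|$. When $\gamma\le1$, each of its sublevel sets containing the initial states is a bounded inductive invariant.

**Definition 2.2.** Let $0<\omega\le1$. A nonzero point $x$ of a cone $X$ is *$\omega$-accessible* if there is a unit vector $y\in\mathbb R^d$ such that
$$B\big(x/|x|+sy,\ \omega s\big)\subseteq X\qquad\text{for all }s\in[0,\omega].$$
The cone is *$\omega$-thick* if all its nonzero points are $\omega$-accessible.

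A convex cone containing a ball $B(y,\omega)$ with $|y|=1$ is $\omega$-thick. In particular, every polyhedral cone with nonempty interior is $\omega$-thick for some $\omega$.

**Example 2.3 (Running example).** Let $0<b<a$ and $N\ge2$. Let $e_j$ be the unit vector of angle $\pi j/N$ in the plane. Define $T$ to be linear on each sector spanned by $e_j$ and $e_{j+1}$, with
$$Te_j=a\,e_{j+1}\ \ (j\text{ even}),\qquad Te_j=b\,e_{j+1}\ \ (j\text{ odd}).$$
Then $T$ is a homeomorphism, and $T^2$ is $ab$ times the rotation of angle $2\pi/N$. Every nonzero trajectory therefore has rate $\sqrt{ab}$. We will see that, for large $N$, polynomials certify little better than the rate $a$.

## 3 Plurisubharmonic Templates

### 3.1 Background

An upper semicontinuous function on $\mathbb C^d$ is *plurisubharmonic* (psh) if it is subharmonic, or identically $-\infty$, on every complex line. The basic examples are $\log|z|$ and $\log|f|$ for a polynomial $f$. The class is stable under maxima, convex combinations and holomorphic substitutions.

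Let $\mathcal H$ be the convex set of psh functions $u$ that are finite and continuous on $\mathbb C^d\setminus\{0\}$ and satisfy $u(\zeta z)=u(z)+\log|\zeta|$ for $\zeta\in\mathbb C$. If $p$ is a form of degree $2n$ with $p(x)\ge|x|^{2n}$ on $\mathbb R^d$, then
$$u=\max\Big(\tfrac1{2n}\log|p|,\ \log|z|\Big)\in\mathcal H,\qquad e^u=p^{1/2n}\ \text{ on }\mathbb R^d. \tag{1}$$
Thus $\mathcal H$ represents the templates of all degrees at once.

We use three classical facts. Throughout, $Z$ is a real random variable with density $1/(\pi(1+\zeta^2))$.

* **Poisson inequality.** If $u\in\mathcal H$ and $\psi:\mathbb C\to\mathbb C^d$ is a nonzero polynomial map, then $u(\psi(\mathrm i))\le\mathbb E\,u(\psi(Z))$. Indeed $u\circ\psi$ is subharmonic with logarithmic growth, so its Poisson integral majorizes it in the upper half-plane.
* **Minimum principle** [Kis78]. Let $\Omega$ be an open ball. If $\varphi(z,\tau)$ is psh on $\Omega\times\{\operatorname{Re}\tau<t_0\}$ and independent of $\operatorname{Im}\tau$, then $\inf_\tau\varphi(z,\tau)$ is psh or identically $-\infty$.
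* **Hörmander's estimate** [Hör90, Theorem 4.4.2]. Let $\varphi$ be psh on $\mathbb C^d$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial v=g$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

Set $S=\log(1+Z^2)$. For $s\ge0$ we have $\mathbb P(S>s)=\frac2\pi\arcsin(e^{-s/2})$. Hence, for $s\ge0$,
$$\mathbb P(S>s)\le e^{-s/2},\qquad \mathbb E(S-s)^+\le2e^{-s/2},\qquad \mathbb E\,e^{S/4}\le2,\qquad \mathbb E\,S=\log4. \tag{2}$$

**Proposition 3.1.** *Let $u\in\mathcal H$ satisfy $u(x)\le\log(K|x|)$ on $\mathbb R^d$. The following statements hold:*

1. *$u(z)\le\log(2K|z|)$ on $\mathbb C^d$;*
2. *$u(x+\xi)\le\log K+2\sqrt r$ if $x$ is a real unit vector, $\xi\in\mathbb C^d$ and $|\xi|\le r<1$.*

*Proof.* 1. Apply the Poisson inequality to $\psi(\zeta)=\operatorname{Re}z+\zeta\operatorname{Im}z$. We have $|\psi(Z)|\le|z|e^{S/2}$ and $\mathbb E\,S/2=\log2$.

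2. Apply it to $\psi(\zeta)=x+\operatorname{Re}\xi+\zeta\operatorname{Im}\xi$. We have $\log|\psi(Z)|\le\log(1+re^{S/2})\le\sqrt r\,e^{S/4}$, and we conclude with (2). ∎

### 3.2 Approximation by Sums of Squares

The important feature of the next estimate is that the scale of continuity $\eta$ enters only through its logarithm.

**Proposition 3.2.** *Let $w\in\mathcal H$, $c>0$ and $0<\eta\le1/18$. Suppose that $0\le w\le D$ on the unit sphere of $\mathbb C^d$, and that*
$$|w(z')-w(z)|\le c\qquad\text{whenever }|z|=1,\ |z'-z|\le\eta. \tag{3}$$
*For every $m\ge2$ there is a real SOS form $q$ of degree $2m$ such that, on $\mathbb R^d\setminus\{0\}$,*
$$w\le\frac{\log q}{2m}\le w+\delta,\qquad \delta=3c+\frac{D+\log(m+1)+5d\log(1/\eta)}{m}.$$

*Proof.* Normalize Lebesgue measure on $\mathbb C^d$ so that the unit ball has volume one. Equip the complex forms of degree $m$ with the Hilbert norm
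$$\|f\|^2=\int_{|z|\le2}|f|^2e^{-2mw}.$$
For an orthonormal basis $(f_j)$, set
$$q(z)=\sum_j|f_j(z)|^2=\max_{\|f\|=1}|f(z)|^2 .$$
On $\mathbb R^d$ this is a sum of squares of real forms. By homogeneity it suffices to estimate $q$ on the unit sphere.

*Upper bound.* The submean inequality for $|f|^2$ on $B(z,\eta)$, together with (3), gives
$$q(z)\le\eta^{-2d}e^{2m(w(z)+c)}\qquad(|z|=1). \tag{4}$$

*Lower bound.* Fix a unit vector $a$, and put $k=m-1$ and $\varphi=2kw+2d\log|z-a|$. Choose a smooth function $0\le\chi\le1$, supported in $B(a,\eta)$ and equal to $1$ on $B(a,\eta/2)$, with $|\bar\partial\chi|\le3/\eta$. Hörmander's estimate and (3) provide $v$ with $\bar\partial v=\bar\partial\chi$ and
$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le I:=9\cdot4^d\,\eta^{-2}e^{-2k(w(a)-c)}. \tag{5}$$

The function $F=\chi-v$ is entire. Near $a$, the function $v$ is holomorphic and $|z-a|^{-2d}$ is not integrable. Hence $v(a)=0$ and $F(a)=1$.

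By (5), the function $|F|^2|z|^{-2k-2d-4}$ is integrable near infinity. The homogeneous components $F_j$ of $F$ are orthogonal on spheres, so $F_j=0$ for $j\ge k+2$. Thus $\deg F\le m$.

On $|z|\le2$ we have $|z-a|\le3$ and $1+|z|^2\le5$. Moreover $\int\chi^2e^{-2kw}\le I$. Therefore
$$\Big(\int_{|z|\le2}|F|^2e^{-2kw}\Big)^{1/2}\le6\cdot3^d\sqrt I .$$
Another use of the submean inequality and (3) yields, for $|z|=1$,
$$|F(z)|\le18\cdot6^d\eta^{-d-1}e^{2kc}e^{k(w(z)-w(a))}\le18\cdot6^d\eta^{-d-1}e^{2mc+D}e^{m(w(z)-w(a))}.$$
Since $w(e^{\mathrm i\theta}z)=w(z)$, Cauchy's formula gives the same bound for every $F_j$.

The form $f(z)=\sum_{j\le m}F_j(z)\big(\sum_l\bar a_lz_l\big)^{m-j}$ has degree $m$ and satisfies $f(a)=1$. The function $|f|e^{-mw}$ is constant on rays, so
$$q(a)^{-1/2}\le\|f\|\le18(m+1)12^d\,\eta^{-d-1}e^{2mc+D}e^{-mw(a)}. \tag{6}$$

We have $18\cdot12^d\le\eta^{-d-1}$ and $3d+2\le5d$. By (4) and (6), the oscillation of $\frac1{2m}\log q-w$ is at most $\delta$. Multiplying $q$ by a positive constant completes the proof. ∎

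## 4 A Relaxed Template

Proposition 3.2 alone does not bound the degree. A form of very high degree can have very narrow valleys, so its scale $\eta$ is uncontrolled. We must fill in these valleys while keeping the decrease inequalities, including at the boundaries of the guards.

Fix $\varepsilon,\omega\in(0,1]$ and $\kappa,K\ge1$, and set
$$\ell=\log\frac{3\kappa}{\omega\varepsilon},\qquad c=\frac{\varepsilon}{20\ell},\qquad D=\log(4K),\qquad t_0=-\frac Dc,\qquad \Lambda=\log\frac{2\kappa}{\omega c^2}.$$
Note that $\ell>1$, $D>1$, $\Lambda>0$ and $e^{t_0/2}\le e^{-1/(2c)}\le c$.

Let $u\in\mathcal H$ satisfy $|x|\le e^{u(x)}\le K|x|$ on $\mathbb R^d$. Replacing $u$ by $\max(u,\log|z|)$ does not change its real values, so we assume that $u\ge\log|z|$ on $\mathbb C^d$. For $z\ne0$, define
$$U(z,t)=\max\{u(z+\xi):\ \xi\in\mathbb C^d,\ |\xi|\le e^t|z|\},$$
$$w(z)=\inf_{t\le t_0}\big(U(z,t)+c\,(t_0-t)\big).$$
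We call $w$ the *relaxed template*. It is a homogeneous version of Kiselman's attenuation.

The function $U$ is continuous. It also satisfies
$$U(z,\operatorname{Re}\tau)=\max_{\|M\|\le1}u(z+e^\tau Mz),$$
where $M$ ranges over complex matrices. Hence it is psh in $(z,\tau)$, and in particular convex in $t$. It is nondecreasing in $t$, and Proposition 3.1 gives $U(z,t)\le\log\big(2K|z|(1+e^t)\big)$. Its slopes in $t$ therefore lie in $[0,1]$, so that
$$U(z,t')\le U(z,t)+(t'-t)^+\qquad\text{for all }t,t'. \tag{7}$$

**Proposition 4.1 (Regularity).** *The following statements hold:*

1. *$w\in\mathcal H$, and $0\le w\le D$ on the complex unit sphere;*
2. *$w\le\log K+2c$ on the real unit sphere;*
3. *condition (3) holds with $\eta=e^{2t_0}/4$.*

*Proof.* 1. The function $w$ inherits the homogeneity of $U$. For $|z|=1$ we have $U(z,t)\ge u(z)\ge0$ and $U(z,t_0)\le D$. Thus $0\le w(z)\le D$, and the infimum is attained in $[t_0-D/c,\,t_0]=[2t_0,t_0]$. It follows that $w$ is continuous on $\mathbb C^d\setminus\{0\}$. It is psh there by the minimum principle, and it extends as a psh function with $w(0)=-\infty$.

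2. By Proposition 3.1, $w(x)\le U(x,t_0)\le\log K+2e^{t_0/2}\le\log K+2c$.

3. Suppose that $z\neq0$ and $|z'-z|\le2\eta|z|$. Let $t\in[2t_0,t_0]$ be optimal for $z$. Since $2\eta\le e^t/2$ and $1+2\eta\le e/2$, we have
$$B(z',e^{t-1}|z'|)\subseteq B(z,e^t|z|).$$
Using $t-1$ in the definition of $w(z')$ gives $w(z')\le w(z)+c$. When $|z|=1$ and $|z'-z|\le\eta$, this argument applies in both directions. ∎

The definition of $w$ involves complex points, and real points outside the guards. No decrease inequality is available at either kind of point. To overcome this, we reach each of them by a complex parabola whose real trace stays in the guard with high probability.

**Proposition 4.2 (Safety).** *Let $A$ be a real invertible matrix with $\|A\|\|A^{-1}\|\le\kappa$. Suppose that $u(Ax)\le u(x)+\log\gamma$ on a cone $X\subseteq\mathbb R^d$. Then, at every $\omega$-accessible point $x$ of $X$,*
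$$w(Ax)\le w(x)+\log\gamma+c(\Lambda+3).$$

*Proof.* We may assume $|x|=1$. Let $y$ be given by Definition 2.2.

The hypothesis at $x$ implies $\gamma\ge1/(K\|A^{-1}\|)$. For every real $x'$, whether in $X$ or not, we therefore have
$$u(Ax')\le u(x')+\log(K\|A\|)\le u(x')+\log\gamma+\log(\kappa K^2). \tag{8}$$

Let $t\le t_0$ be optimal for $w(x)$, and put $r=\kappa e^{t-\Lambda}=\frac12\omega c^2e^t$. Given $\xi\in\mathbb C^d$ with $|\xi|\le r$, consider
$$\psi(\zeta)=x+\operatorname{Re}\xi+\zeta\operatorname{Im}\xi+\frac r\omega(1+\zeta^2)\,y .$$
Then $\psi(\mathrm i)=x+\xi$. Write $s=re^S/\omega$. Since $|\operatorname{Re}\xi+Z\operatorname{Im}\xi|\le re^{S/2}\le\omega s$, the real point $\psi(Z)$ satisfies
$$\psi(Z)\in B(x+sy,\omega s),\qquad |\psi(Z)-x|\le2s=c^2e^{t+S}.$$

In particular $\psi(Z)\in X$ unless $s>\omega$. By (2), this exceptional event has probability at most $c\,e^{t_0/2}\omega^{-1/2}$. We also have $t_0\le-20D\ell$, $\ \omega^{-1}\le e^\ell$ and $\log(\kappa K^2)\le3D\ell$. Hence
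$$\mathbb P(s>\omega)\,\log(\kappa K^2)\le c .$$

We apply the Poisson inequality to $A\psi$, using the hypothesis when $s\le\omega$ and (8) otherwise. With (7) and (2), this gives
$$\begin{aligned}
u(A(x+\xi))&\le\log\gamma+c+\mathbb E\,U(x,\ t+S+2\log c)\\
&\le\log\gamma+c+U(x,t)+\mathbb E\big(S-2\log(1/c)\big)^+\\
&\le\log\gamma+U(x,t)+3c .
\end{aligned}$$

The complex ball $B(Ax,e^{t-\Lambda}|Ax|)$ is contained in $A\,B(x,r)$. Therefore
$$U(Ax,t-\Lambda)\le\log\gamma+U(x,t)+3c .$$
Since $t-\Lambda\le t_0$, we conclude that
$$w(Ax)\le U(Ax,t-\Lambda)+c(t_0-t+\Lambda)\le w(x)+\log\gamma+c(\Lambda+3).\qquad∎$$

## 5 Degree Reduction in Polynomial Template Domains

### 5.1 The Degree Bound

**Theorem 5.1.** *Let $\varepsilon,\omega\in(0,1]$ and $\kappa,K\ge1$. Let $V=p^{1/2n}$ for a form $p$ of arbitrary degree $2n$, or more generally $V=e^u$ with $u\in\mathcal H$. Suppose that $|x|\le V(x)\le K|x|$ on $\mathbb R^d$. For every integer*
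$$m\ \ge\ 6400\ \frac{d\,\log(4K)}{\varepsilon^2}\ \log^2\frac{3\kappa}{\omega\varepsilon}, \tag{9}$$
*there is an SOS form $q$ of degree $2m$ with the following properties:*

1. *$|x|\le q(x)^{1/2m}\le e^\varepsilon K|x|$ on $\mathbb R^d$;*
2. *if $A$ is a real invertible matrix with $\|A\|\|A^{-1}\|\le\kappa$, and $V\circ A\le\gamma V$ on a cone $X$, then $q(Ax)\le(e^\varepsilon\gamma)^{2m}q(x)$ at every $\omega$-accessible point of $X$.*

*In particular, consider a conewise linear system with $\omega$-thick guards and condition numbers at most $\kappa$. If it has a $(\gamma,K)$-template of any degree, then it has an SOS $(e^\varepsilon\gamma,e^\varepsilon K)$-template of degree $2m$.*

*Proof.* By (1) we may assume $V=e^u$. Let $w$ be the relaxed template. By Proposition 4.1, we can apply Proposition 3.2 with
$$\log(1/\eta)=2D/c+\log4\le3D/c .$$
Condition (9) reads $m\ge16dD/c^2$. It implies
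$$\frac{D+5d\log(1/\eta)}m\le c,\qquad\frac{\log(m+1)}m\le\frac1{\sqrt m}\le c .$$
We thus obtain an SOS form $q$ with $w\le\frac1{2m}\log q\le w+5c$.

1. By Proposition 4.1, $|x|\le q(x)^{1/2m}\le e^{7c}K|x|$, and $7c\le\varepsilon$.

2. By Proposition 4.2, $q(Ax)^{1/2m}\le\gamma\,e^{c(\Lambda+8)}q(x)^{1/2m}$. Finally,
$$\Lambda+8=\log\frac{2\kappa}{\omega\varepsilon^2}+2\log\ell+2\log20+8\le2\ell+\ell+14\le20\ell,$$
so $c(\Lambda+8)\le\varepsilon$. ∎

The theorem extends to affine updates. Write $\hat x=(1,x)$. For an affine map $T$, let $\hat T$ be the matrix with $\hat T\hat x=(1,Tx)$.

**Corollary 5.2 (Piecewise affine systems).** *Consider finitely many invertible affine maps $T^i$ with closed convex guards $X^i\subseteq\mathbb R^d$. Let $R\ge1$ and $0<\omega\le1/(20R)$. Suppose that each $\hat T^i$ has condition number at most $\kappa$, and that the cone generated by each $\{1\}\times X^i$ contains a ball of radius $\omega$ centered at a unit vector. Let $P$ be a polynomial of degree $2n$ such that*
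$$|\hat x|\le P(x)^{1/2n}\le K|\hat x|\ \text{ on }\mathbb R^d,\qquad P(T^ix)\le\gamma^{2n}P(x)\ \text{ for }x\in X^i,\ |x|\ge R .$$
*Let $m$ satisfy (9) with $d+1$ in place of $d$. Then an SOS polynomial $Q$ satisfies these conditions with $(m,e^\varepsilon K,e^\varepsilon\gamma,2R)$ in place of $(n,K,\gamma,R)$.*

*Proof.* Homogenize $P$. Let $C^i$ be the closed convex cone generated by $\{1\}\times X^i$. By continuity, the decrease inequality holds on
$$Y^i=\{(x_0,x)\in C^i:\ |x|\ge Rx_0\}.$$
A unit vector of $C^i$ with $|x|\ge2Rx_0$ satisfies $x_0\le1/(2R)$ and $|x|\ge0.86$. Every point within distance $2\omega$ of it satisfies $x_0\le0.6/R$ and $|x|\ge0.76$. Since $C^i$ is $\omega$-thick, this vector is $\omega$-accessible in $Y^i$. Apply Theorem 5.1 and set $x_0=1$. ∎

If $e^\varepsilon\gamma\le1$ and the initial set is bounded, every sufficiently large sublevel set of $Q$ is a bounded inductive invariant.

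### 5.2 The Limit of the Hierarchy

No thickness assumption is needed in this subsection. Let $\mathcal M$ be the set of probability measures on the compact set $\{(i,x):x\in X^i,\ |x|=1\}$. Write $e(\theta)=(\cos\theta,\sin\theta)$.

**Theorem 5.3.** *For every conewise linear system, the following statements hold.*

1. *The best polynomial rate is the best plurisubharmonic rate:*
$$\log\rho_{\rm poly}=\inf_{u\in\mathcal H}\ \max_{i}\ \max_{x\in X^i,\,|x|=1}\big(u(A_ix)-u(x)\big).$$
*Restricting templates to SOS forms does not change $\rho_{\rm poly}$.*

2. *With $p$ ranging over positive definite forms of positive degree,*
$$\log\rho_{\rm poly}=\max_{\mu\in\mathcal M}\ \inf_p\ \frac1{\deg p}\int\log\frac{p(A_ix)}{p(x)}\,d\mu .$$

3. *If $d=2$, then*
$$\log\rho_{\rm poly}=\max_{\mu\in\mathcal M}\ \operatorname*{ess\,inf}_{\theta\in[0,\pi]}\ \int\log\frac{|\det(A_ix,e(\theta))|}{|\det(x,e(\theta))|}\,d\mu .$$

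*Proof.* 1. By (1), every template yields an element of $\mathcal H$ with the same rate. Conversely, any $u\in\mathcal H$ is uniformly continuous near the unit sphere. After adding a constant, it therefore satisfies the hypotheses of Proposition 3.2 for every $c>0$ and some $\eta$. Hence, on the real unit sphere, $u$ is a uniform limit of functions $\frac1{2m}\log q$ with $q$ SOS.

2. The set $\mathcal H$ is convex, and $\mathcal M$ is convex and weakly compact. The integral $\int(u(A_ix)-u(x))\,d\mu$ is affine in each argument and continuous in $\mu$. The minimax theorem [Fan53] thus exchanges $\inf_u$ and $\max_\mu$. The approximation in the first part replaces $\mathcal H$ by forms.

3. Fix $\mu$, and denote the integral in the statement by $G(\theta)$. By Fubini's theorem, $G$ is integrable. For a bounded probability density $g$ on $[0,\pi]$, set
$$u_g(z)=\int\log|\det(z,e(\theta))|\,g(\theta)\,d\theta .$$
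For $|z|=1$ these logarithms are uniformly bounded in $L^2(d\theta)$. Hence $u_g$ is continuous away from the origin and belongs to $\mathcal H$. Its value in the dual problem is $\int Gg$, whose infimum over $g$ is $\operatorname{ess\,inf}G$.

Conversely, a positive definite binary form $p$ is a positive multiple of a product of factors $|x_1-\alpha x_2|^2$ with $\operatorname{Im}\alpha>0$. The number $\log|x_1-\alpha x_2|$ is the Poisson integral at $\alpha$ of $s\mapsto\log|x_1-sx_2|$. Substituting $s=\cot\theta$ shows that $(\log p)/\deg p$ equals some $u_g$ on $\mathbb R^2$, up to a constant. The two infima therefore agree. ∎

**Remark.** Suppose the guards are defined by finitely many weak polynomial inequalities. After an arbitrarily small increase of the rate, the decrease inequalities become strict on the unit sphere. Putinar's Positivstellensatz [Put93] then provides SOS multipliers for them. Thus $\rho_{\rm poly}$ is also the limit of the SOS hierarchy on the sphere. Theorem 5.1 does not bound the degrees of these multipliers, and the next algorithm does not use them.

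### 5.3 Computational Considerations

**Theorem 5.4.** *Fix $d$. The input consists of invertible rational matrices, rational polyhedral cones with nonempty interior, and rationals $\gamma>0$, $K\ge1$ and $\varepsilon\in(0,1]$. In time polynomial in the binary input size and in $1/\varepsilon$, one can either compute a $\big((1+\varepsilon)\gamma,(1+\varepsilon)K\big)$-template, or conclude correctly that there is no $(\gamma,K)$-template of any degree.*

*Proof.* Each cone contains a point of polynomial bit size at which all its nonzero defining linear forms are at least $1$. We can therefore compute valid $\omega$ and $\kappa$ with $\log(1/\omega)$ and $\log\kappa$ polynomially bounded. Choose a polynomially bounded $m$ satisfying (9) for $\varepsilon/4$, and such that $\big(\frac{1+\varepsilon}{1+\varepsilon/2}\big)^{2m}\ge4$.

Put $\gamma'=(1+\varepsilon)\gamma$ and $K'=(1+\varepsilon)K$. Let $\mathcal C$ be the set of forms $p$ of degree $2m$ satisfying
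$$|x|^{2m}\le p(x)\le K'^{2m}|x|^{2m}\ \text{ on }\mathbb R^d,\qquad p(A_ix)\le\gamma'^{2m}p(x)\ \text{ on each }X^i .$$
This convex set lies in a space of polynomial dimension, inside a ball of radius $2^{\rm poly}$.

Suppose that a $(\gamma,K)$-template exists, and let $q$ be given by Theorem 5.1. Since $e^{\varepsilon/4}\le1+\varepsilon/2$, the form $2q$ satisfies all the constraints with slack at least $\min(1,\gamma'^{2m})$ on the unit sphere. Hence $\mathcal C$ contains a ball of explicit radius $2^{-\rm poly}$.

If a rational form is not in $\mathcal C$, then some constraint fails on a nonempty open set of points $x$, because each guard is the closure of its interior. In fixed dimension, one can detect this and find a rational such point in polynomial time [BPR96]. That point gives a separating hyperplane.

The ellipsoid method [GLS88] therefore either finds a point of $\mathcal C$, or shows that $\mathcal C$ contains no ball of the above radius. In the second case no $(\gamma,K)$-template exists. ∎

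## 6 Examples

### 6.1 Details of the Running Example

**Proposition 6.1.** *Fix $0<b<a$ and $0<\gamma<a$. For all sufficiently large $N$, the map $T$ of Example 2.3 admits no nonzero nonnegative form $p$, of any degree $n\ge1$, with $p\circ T\le\gamma^np$.*

*Proof.* Suppose that $p$ is such a form. The map $T$ commutes with the rotation of angle $2\pi/N$. After averaging, we may assume that $p$ is invariant under this rotation. Then $p(e(\theta))=\tau(N\theta)$, where $\tau\ne0$ is a nonnegative trigonometric polynomial of degree at most $n/N$.

Choose $s>0$ with $(1+s)\gamma<a$, and consider $x=e_0+\sigma e_1$ for $0\le\sigma\le s$. We have
$$|x|\le1+s,\qquad Tx=ae_1+\sigma be_2,\qquad|Tx|\ge a .$$
In the variable $N\theta$, the directions of these images fill an arc $J$. Its length tends to $\pi sb/(a+sb)>0$ as $N\to\infty$.

By the Bernstein–Walsh inequality for an arc of the circle [Ran95], there is a constant $C\ge1$, independent of $n$ and of large $N$, such that $\max\tau\le C^{n/N}\max_J\tau$. The decrease inequality now gives
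$$a^n\max_J\tau\le\gamma^n(1+s)^n\max\tau\le\gamma^n(1+s)^nC^{n/N}\max_J\tau .$$
Thus $a\le(1+s)\gamma\,C^{1/N}$, which fails for large $N$. ∎

Taking $a$ large and $b$ much smaller than $1/a$, we obtain a true rate as small as we wish together with a value $\rho_{\rm poly}$ as large as we wish.

Nonhomogeneous templates do not help. The synthesis problem of [AGM15] asks for a polynomial $P$ with $P\circ T\le P$ and $P(x)\ge|x|^2-\text{constant}$. The leading form $p$ of such a polynomial is nonnegative and satisfies $p\circ T\le p$. For $a>1$ and large $N$, that problem is therefore infeasible in every degree, although the system is exponentially stable when $ab<1$.

### 6.2 Sharpness of the Degree Bound

**Proposition 6.2.** *For every $N\ge2$ there are two conewise linear systems for which every template with rate $\gamma<2$ has degree at least $2N$, and such that:*

1. *the first has $d=2$, $\kappa=1$, $\log(1/\omega)=O(N)$ and a $(3/4,5)$-template;*
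2. *the second has $d=3$, $\kappa=4$, a thickness $\omega$ independent of $N$, and a $(3/4,K)$-template with $\log K=O(N)$.*

*Proof.* Let $R$ be the rotation of angle $\pi/(2N)$, and keep the vectors $e_j$ of Example 2.3. Let $h$ be the binary form of degree $N$ with $h(e(\theta))=\cos N\theta$. Set
$$V=\max\big(|z|,\ 4|h|^{1/N}\big).$$
Then $\log V\in\mathcal H$, and $|x|\le V(x)\le4|x|$ on $\mathbb R^2$. If $x$ has angle $\theta$, then
$$|\sin N\theta|\le4^{-N}\quad\Longrightarrow\quad V(2Rx)=2|x|\le\tfrac23V(x). \tag{10}$$

1. Apply the update $2R$ on the $2N$ sectors $|\theta-\pi j/N|\le4^{-N}/N$. By (10), $V$ is a $(2/3,4)$-certificate. Theorem 5.1 with $\varepsilon=1/10$ gives the required template.

2. Apply the update $(x,s)\mapsto(2Rx,s/2)$ on the $2N$ cones
$$\{(x,s)\in\mathbb R^2\times\mathbb R:\ |\det(e_j,x)|\le s\le\langle e_j,x\rangle\}.$$
They are all congruent to one fixed convex cone with nonempty interior. Put $L=12N4^N$ and $W(x,s)=\sqrt2\max(V(x),L|s|)$.

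Consider a point of a guard. If $Ls\ge12|x|$, then $V(2Rx)\le8|x|\le\frac23Ls$. Otherwise $|\sin N\theta|\le Ns/|x|\le4^{-N}$, and (10) applies. Hence $W$ is a $(2/3,\sqrt2L)$-certificate with $\log W\in\mathcal H$. Theorem 5.1 gives a $(3/4,2L)$-template.

It remains to prove the lower bound. Let $p$ be a template of degree $2m<2N$, restricted to $s=0$ in the second case. The sum of a trigonometric polynomial of degree less than $2N$ over $2N$ equally spaced angles is unchanged by rotation. Thus
$$\sum_{j=0}^{2N-1}p(2Re_j)=2^{2m}\sum_{j=0}^{2N-1}p(e_j).$$
Each $e_j$ lies in a guard, so the rate is at least $2$. ∎

The linear dependence on $\log K$ in (9) is therefore optimal, and the dependence on $\omega$ cannot be removed.

## 7 Conclusion

For conewise linear systems with invertible updates and thick guards, any estimate $|x_k|\le K\gamma^k|x_0|$ certified by a positive definite form is also certified, up to factors $e^\varepsilon$ in $K$ and $\gamma$, by an SOS form of degree polynomial in $d$, $1/\varepsilon$, $\log K$, $\log\kappa$ and $\log(1/\omega)$. If no template exists at that degree, then no higher degree achieves $(\gamma,K)$. The running example shows that this can happen for very stable systems.

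We have not proved a polynomial bound on the degrees of the SOS multipliers. We have also not decided whether $\rho_{\rm poly}$ is computable when no bound $K$ is prescribed. Singular and nonlinear updates are not covered.
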